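\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alphab}{{\boldsymbol\alpha}}

\begin{document}

\begin{center}
{\Large\bf Nearly Linear Stability of the Hypoexponential Characterization
of the Exponential Distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X_1,\ldots,X_n$, $n\ge2$, be independent copies of a non-negative random
variable $X$, and fix distinct positive numbers $\mu_1,\ldots,\mu_n$. If $X$ is
exponential, the law of $\sum\mu_jX_j$ is a signed mixture, with Lagrange
weights, of the laws of the $\mu_jX$. Yanev (2020) proved the converse for $X$
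with a density and an exponential moment. We show that if the mixture identity
holds only up to an error $\eps\le1/2$ in the Kolmogorov distance, then $X$ is
within $C\eps\log^K(1/\eps)$ of an exponential law or of the unit mass at zero.
The constants depend on the $\mu_j$ alone, and no density, moment or
normalization of $X$ is required. The power of $\eps$ is optimal, and for every
$n\ge3$ there are coefficients for which a logarithmic factor is necessary. We
also extend the exact characterization to positive coefficients with
arbitrary ties.
\end{abstract}

\section{Introduction and Main Results}

The total duration of several independent exponential stages has a
{\it hypoexponential distribution}. When the stages have different means, this
distribution is a linear combination of the distributions of the single stages.
Let $Z_0,Z_1,\ldots,Z_n$, $n\ge2$, be independent unit exponential variables,
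and let $\mu_1,\ldots,\mu_n$ be distinct positive numbers. A partial fraction
expansion of the Laplace transform of $T:=\mu_1Z_1+\cdots+\mu_nZ_n$ gives
\begin{equation}\label{hypo}
\Prob(T\le x)=\sum_{j=1}^n\ell_j\,\Prob(\mu_jZ_0\le x),\qquad
\ell_j:=\prod_{i\ne j}\frac{\mu_j}{\mu_j-\mu_i}.
\end{equation}
The weights $\ell_j$ add up to one, but some of them are negative.

Now let $X$ be any non-negative random variable, with distribution function $F$.
Let $X_0,X_1,\ldots,X_n$ be independent copies of $X$, independent of the $Z_j$,
and put $S:=\mu_1X_1+\cdots+\mu_nX_n$. The analogue of (\ref{hypo}) is
\begin{equation}\label{identity}
\Prob(S\le x)=\sum_{j=1}^n\ell_jF\Big(\frac{x}{\mu_j}\Big),\qquad x\ge0.
\end{equation}
It holds when $F=G_m$, where $G_m$ is the distribution function of $mZ_0$,
$m\ge0$. Thus $G_m$ is exponential for $m>0$, and $G_0$ is the unit mass at
zero. Yanev \cite[Theorem 1]{Y20} proved that (\ref{identity}) forces $X$ to be
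exponential, provided that $X$ has a density and satisfies Cram\'er's
condition, $\E[\e^{tX}]<\infty$ for some $t>0$.

Data can confirm an identity such as (\ref{identity}) only approximately.
{\it If $F$ nearly satisfies (\ref{identity}), how close must it be to an
exponential distribution?} Write $\|\cdot\|$ for the supremum norm on
$\mathbb R$, and define
\[
\Delta(F):=\sup_{x\ge0}\Big|\Prob(S\le x)-\sum_{j=1}^n\ell_j
F\Big(\frac{x}{\mu_j}\Big)\Big|,\qquad
d(F):=\inf_{m\ge0}\|F-G_m\|.
\]
Neither quantity changes when $X$ is rescaled. Replacing the summands of $S$ one
at a time, we see that for any two distribution functions on $[0,\infty)$
\begin{equation}\label{lip}
|\Delta(F)-\Delta(\tilde F)|\le A\|F-\tilde F\|,\qquad
A:=n+\sum_{j=1}^n|\ell_j|.
\end{equation}
In particular $d(F)\ge\Delta(F)/A$, so no estimate of $d(F)$ can be better than
linear in $\Delta(F)$. Our main result attains this order up to a power of the
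logarithm, uniformly over all distributions on the half-line.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and let $\mu_1,\ldots,\mu_n$ be distinct positive numbers. There are
constants $C$ and $K$, depending only on these numbers, such that for every
distribution function $F$ on $[0,\infty)$ and every $0<\eps\le1/2$,
\[
\Delta(F)\le\eps\qquad\mbox{implies}\qquad d(F)\le C\eps\log^K(1/\eps).
\]
\end{theorem}

Earlier work on (\ref{identity}) concerns the exact identity. Arnold and
Villase\~nor \cite{AV13} treated $X_1+X_2/2$ for densities with a finite mean,
and Yanev treated $X_1+X_2/2+X_3/3$ in \cite{Y20a} before the general case in
\cite{Y20}. Rastegar and Roitershtein \cite{RR25} replaced the density and
Cram\'er's condition by the finiteness of all moments. They also allowed
real-valued $X$ and, under an algebraic condition, coefficients of both signs.
Salazar \cite{S26} showed by an example with $n=3$ that this condition cannot
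simply be dropped. The proofs in \cite{Y20,RR25} identify the moments of $X$ one
after another, whereas a bound on $\Delta(F)$ does not control any moment.
Stability estimates are classical for other characterizations of the exponential
law, such as lack of memory (see \cite{AV86,GL84}), but we know of none for
(\ref{identity}).

The family $\{G_m:m\ge0\}$ is closed under uniform convergence. Letting
$\eps\to0$ in Theorem~\ref{thm:main}, we therefore recover the theorem of
\cite{Y20} without either of its regularity assumptions.

\begin{corollary}\label{cor:exact}
If a non-negative random variable $X$ satisfies (\ref{identity}) for some
$n\ge2$ and some distinct positive $\mu_1,\ldots,\mu_n$, then $X$ is exponential
or $X=0$ almost surely.
\end{corollary}

For the coefficients $\mu_j=1/j$, which go back to \cite{AV13}, the estimate
reads as follows.

\begin{corollary}
For each $n\ge2$ there are constants $C_n$ and $K_n$ with the following
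property. If $X\ge0$, $0<\eps\le1/2$ and, for all $x\ge0$,
\[
\Big|\Prob\Big(X_1+\frac{X_2}{2}+\cdots+\frac{X_n}{n}\le x\Big)
-\sum_{j=1}^n(-1)^{j-1}\binom njF(jx)\Big|\le\eps,
\]
then $d(F)\le C_n\eps\log^{K_n}(1/\eps)$.
\end{corollary}

Our second theorem shows that the logarithmic factor cannot be removed in
general.

\begin{theorem}\label{thm:log}
Suppose that the distinct positive numbers $\mu_1,\ldots,\mu_n$ satisfy
\begin{equation}\label{zero}
\sum_{j=1}^n\ell_j\mu_j^{\ii\tau}=0\qquad\mbox{for some real }\tau.
\end{equation}
Then there are $c>0$ and distributions $F$ on $[0,\infty)$, with $\Delta(F)>0$
arbitrarily small, such that
\[
d(F)\ge c\,\Delta(F)\log\frac1{\Delta(F)}.
\]
These distributions have bounded densities and satisfy Cram\'er's condition.
Coefficients with property (\ref{zero}) exist for every $n\ge3$. For $n=3$ one
may take $(q^3,q,1)$ with $q=(1+\sqrt5)/2$.
\end{theorem}

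Finally, we turn to ties among the coefficients. This case was proposed for
study in \cite{Y20}, and a characterization with all but one of the coefficients
equal was obtained in \cite{Y22} under Cram\'er's condition. With ties the
weights $\ell_j$ are undefined, but they can be eliminated. By (\ref{hypo}),
\begin{equation}\label{average}
\Prob(X_0T\le x)=\E\Big[\sum_{j=1}^n\ell_jF\Big(\frac{x}{\mu_jZ_0}\Big)\Big],
\end{equation}
so (\ref{identity}) implies that $Z_0S$ and $X_0T$ have the same distribution.
This relation makes sense for all coefficients.

\begin{theorem}\label{thm:ties}
Let $n\ge2$, let $\mu_1,\ldots,\mu_n$ be positive but not necessarily distinct,
and let $X\ge0$. Then
\begin{equation}\label{commute}
Z_0(\mu_1X_1+\cdots+\mu_nX_n)\stackrel{d}{=}X_0(\mu_1Z_1+\cdots+\mu_nZ_n)
\end{equation}
if and only if $X$ is exponential or $X=0$ almost surely.
\end{theorem}

Besides Corollary~\ref{cor:exact}, this contains the characterization of Kotz
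and Steutel \cite{KS88} by $X\stackrel{d}{=}U(X_1+X_2)$, with $U$ uniform on
$(0,1)$ and independent of the rest. Indeed, multiplying that relation by
$Z_1+Z_2$ gives (\ref{commute}) with $\mu_1=\mu_2=1$.

Four lemmas are established in Section~\ref{sec:aux}, and the theorems are
deduced in Section~\ref{sec:proofs}. Section~\ref{sec:remarks} gives a
statistical consequence and lists what remains open.

\section{Auxiliaries}\label{sec:aux}

A common factor of the coefficients plays no role, so we assume
$1=\mu_1>\mu_2>\cdots>\mu_n>0$. Ties are allowed only in Lemma~\ref{lem:upper}
and Theorem~\ref{thm:ties}. Note that
\[
\ell_1=\prod_{j\ge2}(1-\mu_j)^{-1}>1.
\]
The letters $c,C,K$ stand for positive constants that depend only on the
coefficients and may change from line to line. Put $G:=G_1$ and
\[
\eta:=F-G,\qquad \eta_j(x):=\eta(x/\mu_j),\qquad
D(x):=\Prob(S\le x)-\sum_{j=1}^n\ell_jF(x/\mu_j).
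\]
These functions vanish on $(-\infty,0)$, and $\|D\|=\Delta(F)$. For a function
$f$ and a measure $\nu$ we write $(f*\nu)(x)=\int f(x-s)\,\nu(ds)$. Let $\nu_j$
be the law of $\sum_{i<j}\mu_iX_i+\sum_{i>j}\mu_iZ_i$. Passing from $T$ to $S$
one summand at a time and using (\ref{hypo}), we obtain
\begin{equation}\label{basic}
D=\sum_{j=1}^n\eta_j*\nu_j-\sum_{j=1}^n\ell_j\eta_j.
\end{equation}
We also use the scale-invariant quantity
\[
\Delta^*(F):=\sup_x|\Prob(Z_0S\le x)-\Prob(X_0T\le x)|.
\]
For distinct coefficients, (\ref{average}) gives $\Delta^*(F)\le\Delta(F)$.

The first lemma is our substitute for Cram\'er's condition. It concerns the
soft truncation
\[
\xi(x)=\xi_R(x):=\frac{Rx}{R+x},\qquad x\ge0,\quad R\ge1,
\]
which is increasing, subadditive and at most $\min(x,R)$.

\begin{lemma}\label{lem:upper}
Let $1=\mu_1\ge\cdots\ge\mu_n>0$. There is $\kappa\in(0,1/2)$, depending only on
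the coefficients, such that for every $R\ge1$,
\[
\E[\xi(X)]\le\kappa\quad\mbox{and}\quad R\e^R\Delta^*(F)\le\kappa
\qquad\mbox{imply}\qquad \E[\e^{\xi(X)}]\le2.
\]
\end{lemma}

\begin{proof}
For $u>0$ and $y_1,\ldots,y_n\ge0$ with sum $s$, define
\[
J_u(y_1,\ldots,y_n):=(s-u)_+-\sum_{j}(y_j-u)_+=\sum_{j}\min(y_j,u)-\min(s,u).
\]
This function is bounded and non-negative. Since $X_0Z_j$ and $Z_0X_j$ have the
same law, the second expression gives
\begin{equation}\label{J}
\begin{split}
&\E[J_u(\mu_1X_0Z_1,\ldots,\mu_nX_0Z_n)]
 -\E[J_u(\mu_1Z_0X_1,\ldots,\mu_nZ_0X_n)]\\
&\qquad=\E[\min(Z_0S,u)]-\E[\min(X_0T,u)]\le u\Delta^*(F).
\end{split}
\end{equation}
Fix an integer $r\ge2$. We multiply (\ref{J}) by $R^{r-1}$ and average over
$u=RW$, where $W$ is an independent gamma variable with shape $r-1$ and unit
scale. The right-hand side becomes $(r-1)R^r\Delta^*(F)$. For the two terms on
the left we use
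\begin{equation}\label{gamma}
\E[(xZ_0-u)_+]=x\e^{-u/x},\qquad
R^{r-1}\E[\e^{-RW/x}]=\xi(x)^{r-1},\qquad x>0.
\end{equation}

We bound the first term from below. The function $y\mapsto(y-u)_+$ is
superadditive, so $J_u(y_1,\ldots,y_n)\ge J_u(y_1,y_2,0,\ldots,0)$. By
(\ref{hypo}) for two summands, and by continuity if $\mu_2=1$,
\begin{align*}
\E[J_u(xZ_1,\mu_2xZ_2,0,\ldots,0)]
&=x\e^{-u/x}\int_0^{u/x}\e^{-(1/\mu_2-1)v}\,dv\\
&\ge x\e^{-u/x}\int_0^{\mu_2u/x}\e^{-v/\mu_2}\,dv
 =\mu_2x\big(\e^{-u/x}-\e^{-2u/x}\big).
\end{align*}
By (\ref{gamma}), the averaged first term, given $X_0=x>0$, is thus at least
\[
\mu_2x\big(\xi(x)^{r-1}-\xi(x/2)^{r-1}\big)
\ge\mu_2x\,\xi(x)^{r-1}\Big(1-\frac{\xi(x/2)}{\xi(x)}\Big)
\ge\frac{\mu_2}{2}\,\xi(x)^r,
\]
because $1-\xi(x/2)/\xi(x)=R/(2R+x)$. The final bound is trivial for $x=0$.

We bound the second term from above. Given $\mu_jX_j=y_j$, its average equals
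$\sum_jy_j\big(\xi(s)^{r-1}-\xi(y_j)^{r-1}\big)$ by (\ref{gamma}). Put
$z_j:=\xi(y_j)$ and $z:=\sum_jz_j$. Then $\xi(s)\le z$ and
\[
y_j\big(\xi(s)-z_j\big)=z_j\,\frac{R(s-y_j)}{R+s}\le z_j\,\xi(s-y_j)
\le z_j(z-z_j).
\]
Consequently
\[
\sum_jy_j\big(\xi(s)^{r-1}-z_j^{r-1}\big)
\le\sum_jz_j(z-z_j)\sum_{i=0}^{r-2}z^iz_j^{r-2-i}=z^r-\sum_jz_j^r.
\]
The last polynomial in $z_1,\ldots,z_n$ has non-negative coefficients, and
$z_j\le\xi(X_j)$. We have proved that for every $r\ge2$
\[
\frac{\mu_2}{2}\,\E[\xi(X)^r]\le
\E\Big[\Big(\sum_j\xi(X_j)\Big)^r\Big]-n\E[\xi(X)^r]+(r-1)R^r\Delta^*(F).
\]
Multiply by $t^r/r!$, where $0\le t\le1$, and sum over $r\ge2$. For
$g=g(t):=\E[\e^{t\xi(X)}]-1$ this yields
\[
\frac{\mu_2}{2}(g-\kappa)\le(1+g)^n-1-ng+\kappa.
\]
Let $B:=2^{n+1}/\mu_2$ and $\kappa:=1/(8B^2)$. Whenever $g\le1$, we get
$g\le Bg^2+B\kappa$, and this excludes the value $g=1/(2B)$. Since $g$ is
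continuous and $g(0)=0$, it follows that $g(1)<1/(2B)<1$.
\end{proof}

The second lemma controls $F$ near the origin.

\begin{lemma}\label{lem:lower}
There is $\delta_0>0$, depending only on the coefficients, such that if
$\|\eta\|\le\delta_0$ and $\Delta(F)\le\eps$, where $\eps>0$, then
$F(x)\le C(\sqrt x+\eps)$ for all $x>0$.
\end{lemma}

\begin{proof}
Put $p:=\Prob(T\le1)$ and $V:=1/(\mu_2Z_0)$. On the event $Z_0S\le x$, both
$X_1$ and $X_2$ are at most $xV$. Hence
\begin{equation}\label{square}
pF(x)\le\Prob(X_0T\le x)\le\E[F(xV)^2]+\eps.
\end{equation}
Since $\E[\sqrt V]<\infty$, we can choose $x_0,\delta_0>0$ with
\[
\E\big[(1+\sqrt V)(\min(1,x_0V)+\delta_0)\big]\le p/2.
\]
Let $N:=\sup_{x>0}F(x)/(\sqrt x+\eps)$, which is finite. For $x\le x_0$, bound
one factor $F(xV)$ in (\ref{square}) by $N(\sqrt x+\eps)(1+\sqrt V)$ and the
other by $\min(1,x_0V)+\delta_0$. This gives $F(x)/(\sqrt x+\eps)\le N/2+1/p$.
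For $x>x_0$ the same ratio is at most $x_0^{-1/2}$. Thus
$N\le\max(2/p,x_0^{-1/2})$.
\end{proof}

Next we must recover $\eta$ from $\sum\ell_j\eta_j$. On the logarithmic scale
this means inverting the difference operator
\[
Hv(y):=\sum_{j=1}^n\ell_jv(y+\omega_j),\qquad\omega_j:=-\log\mu_j.
\]
This operator can annihilate bounded functions, as it does under (\ref{zero}).
For functions concentrated on a long interval, however, the loss is only
polynomial in the length. The first half of the proof adapts H\"ormander's
commutator argument for differential operators with constant coefficients
\cite{H55}.

\begin{lemma}\label{lem:diff}
For every bounded function $v$ on $\mathbb R$ and every $L\ge1$,
\[
\|v\|\le CL^K\Big(\|Hv\|+\sup_{|y|>L}|v(y)|\Big).
\]
\end{lemma}

\begin{proof}
Since $H$ is bounded, we may assume that $v$ vanishes outside $[-L,L]$. We work
in $\ell^2(\mathbb Z^n)$, with norm $|\cdot|_2$, and denote the coordinate
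vectors of $\mathbb Z^n$ by $e_j$. Define
\[
P_jU(\alphab):=U(\alphab+e_j),\qquad
H_r:=\sum_j\ell_j\omega_j^rP_j,\qquad
YU(\alphab):=(\alphab\cdot\omega)U(\alphab),
\]
with $0^0=1$. The operators $H_r$ and their adjoints all commute, and
$H_rY-YH_r=H_{r+1}$.

Suppose that $|U|_2=1$ and that $U$ is supported in the slab
$|\alphab\cdot\omega|\le2L$. Then $|YU|_2\le2L$,
$|YH_rU|_2\le CL|H_rU|_2$ and $|H_r^*U|_2=|H_rU|_2$. For $0\le r\le n-2$ we
obtain
\[
|H_{r+1}U|_2^2=\langle YU,H_{r+1}H_r^*U\rangle-\langle YH_rU,H_{r+1}U\rangle
\le CL|H_rU|_2.
\]
The $\omega_j$ are distinct, so by Vandermonde's determinant the isometry $P_1$
is a linear combination of $H_0,\ldots,H_{n-1}$. Hence $|H_rU|_2\ge c$ for some
$r\le n-1$. Descending from this $r$ to $0$, we conclude that every
$U\in\ell^2(\mathbb Z^n)$ supported in the slab satisfies
\begin{equation}\label{l2}
|U|_2\le N_L|H_0U|_2,\qquad N_L:=CL^{2^{n-1}}\ge1.
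\end{equation}

Now fix $y\in[-L,L]$ and $0<\rho\le1$, write $|\alphab|=\sum|\alpha_j|$, and take
$U(\alphab):=\e^{-\rho|\alphab|}v(y+\alphab\cdot\omega)$. This function is
supported in the slab, and
\[
H_0U(\alphab)=\e^{-\rho|\alphab|}Hv(y+\alphab\cdot\omega)
+\sum_j\ell_j\big(1-\e^{\rho(|\alphab+e_j|-|\alphab|)}\big)U(\alphab+e_j).
\]
Therefore $|H_0U|_2\le C\rho^{-n/2}\|Hv\|+2\rho\sum_j|\ell_j|\,|U|_2$. With
$\rho:=1/(4N_L\sum_j|\ell_j|)$, inequality (\ref{l2}) gives
$|v(y)|\le|U|_2\le CN_L^{1+n/2}\|Hv\|$.
\end{proof}

Fix an infinitely differentiable probability density $w$ on $\mathbb R$ supported
in $[0,1]$, and put $w_h(x):=w(x/h)/h$. The last lemma estimates a smoothed
version of $\eta$ when $X$ is bounded. It combines finitely many steps of the
moment recursion of \cite{Y20,RR25} with a contraction in a Fourier distance of
high order, in the spirit of Zolotarev's ideal metrics \cite{Z97}.

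\begin{lemma}\label{lem:smooth}
There is an integer $k\ge2$, depending only on the coefficients, such that if
$\E[X]=1$, $X\le b$ and $\Delta(F)\le\eps$, then
\[
\|\eta*w_h\|\le Cb^K\eps h^{-k},\qquad 0<h\le1.
\]
\end{lemma}

\begin{proof}
Choose $k\ge2$ so that
\begin{equation}\label{k}
\sum_{j\ge2}(1+|\ell_j|)\mu_j^k\le\frac{\ell_1-1}{2}.
\end{equation}
We have $b\ge1$, and $D$ vanishes outside $[0,nb)$. Integration by parts gives,
for smooth $f$,
\begin{equation}\label{parts}
\Big|\int f\,dD\Big|\le\eps\int_0^{nb}|f'(x)|\,dx.
\end{equation}
Let $m_r:=\E[X^r]\le b^r$. For $r\ge2$,
\[
\int x^r\,dD(x)=r!\sum_{\alphab}\prod_{j=1}^n
\frac{\mu_j^{\alpha_j}m_{\alpha_j}}{\alpha_j!}-c_rm_r,
\qquad c_r:=\sum_{j=1}^n(\ell_j-1)\mu_j^r,
\]
where the sum is over $\alphab$ with $|\alphab|=r$ and $0\le\alpha_j<r$ for all
$j$. For the unit exponential law, whose moments are $r!$, the left-hand side is
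zero. This shows that $c_r>0$. Subtract the two relations and use (\ref{parts}).
Starting from $m_0=m_1=1$, we get by induction
\begin{equation}\label{moments}
|m_r-r!|\le Cb^K\eps,\qquad r\le k.
\end{equation}

Let $\phi(t):=\E[\e^{\ii tX}]-(1-\ii t)^{-1}$. Write $\phi=p+\tilde\phi$, where
$p$ is the Taylor polynomial of $\phi$ at zero of order $k-1$. Then $p(0)=0$,
the coefficients of $p$ are bounded by $Cb^K\eps$ in view of (\ref{moments}), and
$N:=\sup_{t\ne0}|\tilde\phi(t)|/|t|^k$ is finite. Let $\beta_j$ be the
characteristic function of $\nu_j$. Its derivatives up to order $k$ are bounded
by $Cb^k$. Taking Fourier--Stieltjes transforms in (\ref{basic}), we find
\[
\zeta(t):=\sum_j(\beta_j(t)-\ell_j)\tilde\phi(\mu_jt)
=\int\e^{\ii tx}\,dD(x)-\sum_j(\beta_j(t)-\ell_j)p(\mu_jt).
\]
By the first expression, the smooth function $\zeta$ is $O(|t|^k)$ at zero. By
the second expression and (\ref{parts}), $|\zeta^{(k)}(t)|\le Cb^K\eps$ for
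$|t|\le1$, and $|\zeta(t)|\le Cb^K\eps|t|^k$ for $|t|\ge1$. Taylor's formula
extends the latter bound to all $t$. Isolating the term $j=1$ in the first
expression, and using $|\beta_j|\le1$ and (\ref{k}), we obtain
\[
(\ell_1-1)N\le\frac{\ell_1-1}{2}\,N+Cb^K\eps.
\]
Hence $|\phi(t)|\le Cb^K\eps(|t|+|t|^k)$. The function $\eta$ is integrable, and
its Fourier transform has modulus $|\phi(t)/t|$. By Fourier inversion,
\[
\|\eta*w_h\|\le Cb^K\eps\int(1+|t|^{k-1})\,|\widehat w(ht)|\,dt
\le Cb^K\eps h^{-k}.\qedhere
\]
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has five steps.
\begin{itemize}
\item Truncate $X$ at a level of order $\log^2(1/\eps)$.
\item Bound $\|\eta\|$ by a small power of $\eps$, and show that undoing a
smoothing of $\eta$ costs only a fixed power of the ratio of the scales.
\item Split (\ref{basic}) into regular terms and one term quadratic in $\eta$.
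\item Estimate the quadratic term in a family of weaker seminorms. The supremum
norm is unsuitable here, because the measure $d\eta$ need not have small total
variation.
\item Iterate this estimate until the gain exceeds the cost of returning to the
supremum norm.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $d(F)\le1$, we may assume that $\eps$ is smaller than a constant depending
only on the coefficients. We write $a\lesssim a'$ for
$a\le C\log^K(1/\eps)\,a'$.

\medskip\noindent{\it Step 1.}
Let $p_0:=\Prob(X=0)$. Then $p_0(1-p_0)\le p_0-p_0^n=|D(0)|\le\eps$. If
$p_0\ge1/2$, then $\|F-G_0\|=1-p_0\le2\eps$ and we are done. Suppose that
$p_0<1/2$. Define $R$ by $R\e^R\eps=\kappa$, so that $1\le R\le\log(1/\eps)$. As
$a$ runs through $(0,\infty)$, the expectation $\E[\xi(aX)]$ increases
continuously from $0$ to $R(1-p_0)>\kappa$. We may thus rescale $X$ so that
$\E[\xi(X)]=\kappa$. Since $\xi(R^2)\ge R-1$, Lemma~\ref{lem:upper} gives
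\[
\Prob(X>R^2)\le2\e^{1-R}=2\e R\eps/\kappa.
\]
Let $\tilde F$ be the distribution function of $\tilde X:=\min(X,R^2)$, and put
$\eps':=(1+2\e AR/\kappa)\eps$. By (\ref{lip}),
\[
\Delta(\tilde F)\le\eps',\qquad d(F)\le d(\tilde F)+\eps',\qquad
\eps\le\eps'\lesssim\eps.
\]
Moreover $\E[\tilde X]\ge\E[\xi(X)]=\kappa$, so
$\tilde X/\E[\tilde X]\le R^2/\kappa\le4\kappa^{-1}\log^2(1/\eps')$. Replacing
$X$ by $\tilde X/\E[\tilde X]$ and $\eps$ by $\eps'$, we may assume from now on
that
\[
\Delta(F)\le\eps,\qquad\E[X]=1,\qquad X\le b:=4\kappa^{-1}\log^2(1/\eps).
\]
In particular,
\begin{equation}\label{right}
\int|\eta(x)|\,dx\le2,\qquad\mbox{and}\qquad
|\eta(x)|=\e^{-x}\le\eps\quad\mbox{for }x\ge b.
\end{equation}
It remains to prove that $\delta:=\|\eta\|\lesssim\eps$. We may suppose that
$\delta\ge\eps$.

\medskip\noindent{\it Step 2.}
Since $F$ is monotone, $(F*w_h)(x)\le F(x)\le(F*w_h)(x+h)$. As $G$ is Lipschitz
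with constant one, it follows that
\begin{equation}\label{unsmooth}
\delta\le h+\|\eta*w_h\|,\qquad h>0.
\end{equation}
Next, convolve (\ref{basic}) with $w_h$. Because $\eta_1=\eta$ and
$\|\eta_j*w_h\|=\|\eta*w_{h/\mu_j}\|$, we get
\[
(\ell_1-1)\|\eta*w_h\|\le\eps+\sum_{j\ge2}(1+|\ell_j|)\,\|\eta*w_{h/\mu_j}\|.
\]
Thus the non-increasing function $\Omega(h):=\eps+\sup_{s\ge h}\|\eta*w_s\|$
satisfies $\Omega(h)\le C\,\Omega(h/\mu_2)$. The statement of
Lemma~\ref{lem:smooth} remains true if $k$ is increased. Iterating the last
inequality, we can therefore fix one integer $k$, depending only on the
coefficients, for which
\begin{align}
\Omega(h)&\le C(h'/h)^k\,\Omega(h'),&&0<h\le h',\label{doubling}\\
\|\eta*w_h\|&\lesssim\eps h^{-k},&&0<h\le1.\label{weak}
\end{align}
The choice $h=\eps^{1/(k+1)}$ in (\ref{unsmooth}) and (\ref{weak}) gives the
preliminary bound
\begin{equation}\label{holder}
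\delta\lesssim\eps^{1/(k+1)}.
\end{equation}
In particular Lemma~\ref{lem:lower} applies, and so
\begin{equation}\label{left}
|\eta(x)|\le C\eps\qquad\mbox{for }x\le\eps^2.
\end{equation}

\medskip\noindent{\it Step 3.}
For $j<n$, let $g_j$ be the density of $\nu_j$. Let $\nu$ be the law of
$\sum_{1<i<n}\mu_iX_i$, which is the unit mass at zero if $n=2$, and let $g_n$ be
the density of $\nu*dG$. Since $\nu_n=\nu*dG+\nu*d\eta$, relation (\ref{basic})
becomes
\begin{equation}\label{split}
\sum_{j=1}^n\ell_j\eta_j=\sum_{j=1}^n\eta_j*g_j+(\eta_n*\nu)*d\eta-D.
\end{equation}
Each $g_j$ is the convolution of a probability law with an exponential density
of rate at most $1/\mu_n$. Hence $\int|g_j-g_j*w_{\mu_jh}|\le Ch$. Also
$\|\eta_j*w_{\mu_jh}\|=\|\eta*w_h\|$, so (\ref{weak}) yields
\begin{equation}\label{linear}
I:=\sum_{j=1}^n\|\eta_j*g_j\|\lesssim h\delta+\eps h^{-k},\qquad0<h\le1.
\end{equation}

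\medskip\noindent{\it Step 4.}
Let $Q\ge1$ be a parameter such that $\theta:=Q\delta\le1/2$. The constants in
this step do not depend on $Q$. For an integer $r\ge0$, let $\mathcal T_r$
consist of the smooth functions $\psi$ on $[0,\infty)$ for which there is $a>0$
with
\[
\psi=0\ \mbox{ on }[a,\infty),\qquad
\int_0^\infty|\psi^{(i)}(x)|\,dx\le(\theta a)^{-i},\quad0\le i\le r.
\]
For a bounded measurable $f$ that vanishes on $(-\infty,0)$, put
\[
[f]_r:=\sup_{\psi\in\mathcal T_r}\Big|\int_0^\infty f(x)\psi(x)\,dx\Big|
\le\|f\|.
\]
For $s>0$, the class $\mathcal T_r$ is preserved by the maps
$\psi\mapsto s\psi(s\,\cdot)$ and $\psi\mapsto\psi(\cdot+s)$. Therefore
\begin{equation}\label{invariance}
[f(\cdot/s)]_r=[f]_r,\qquad[f*\nu]_r\le[f]_r.
\end{equation}
We prove three estimates for these seminorms. The first is
\begin{equation}\label{gain}
[f*d\eta]_{r+1}\le Q^{-1}[f]_r.
\end{equation}
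Indeed, let $\psi\in\mathcal T_{r+1}$, with associated number $a$. Then
$\int(f*d\eta)\psi=\int f\tilde\psi$, where
\[
\tilde\psi(x):=\int_{[0,\infty)}\psi(x+s)\,d\eta(s)
=-\int_0^\infty\psi'(x+s)\eta(s)\,ds,\qquad x\ge0.
\]
The function $\tilde\psi$ vanishes on $[a,\infty)$, and
$|\tilde\psi^{(i)}|\le\delta(\theta a)^{-i-1}$ for $i\le r$. Integrating over
$[0,a]$, we see that $Q\tilde\psi\in\mathcal T_r$. This proves (\ref{gain}).

For the second estimate, take $\psi\in\mathcal T_{r+1}$ with $a=1$ and define
\[
v(y):=\int_0^1\eta(\e^yx)\psi(x)\,dx,\qquad L:=2\log(1/\eps).
\]
Then $\|Hv\|\le[\sum_j\ell_j\eta_j]_{r+1}$. For $y<-L$ we have $|v(y)|\le C\eps$
by (\ref{left}). Since $|\psi|\le\int|\psi'|\le1/\theta\le1/\eps$, for $y>L$ we
have $|v(y)|\le2\e^{-y}/\eps\le2\eps$ by (\ref{right}). Lemma~\ref{lem:diff} now
bounds $\|v\|$. Every member of $\mathcal T_{r+1}$ is a dilate of such a $\psi$,
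so $[\eta]_{r+1}\lesssim\eps+[\sum_j\ell_j\eta_j]_{r+1}$. Together with
(\ref{split}), (\ref{invariance}) and (\ref{gain}), this gives
\begin{equation}\label{recursion}
[\eta]_{r+1}\lesssim\eps+I+Q^{-1}[\eta]_r,\qquad0\le r\le k.
\end{equation}

The third estimate returns to the supremum norm. Let $h\ge2b\theta$ and put
$a:=b+h$, so that $\theta a\le h$. If $x>a$, then $|(\eta*w_h)(x)|\le\eps$ by
(\ref{right}). If $x\le a$, the function $\psi(s):=w_h(x-s)$ vanishes on
$[a,\infty)$ and satisfies $\int|\psi^{(i)}|\le Ch^{-i}\le C(\theta a)^{-i}$ for
$i\le k+1$. In that case $|(\eta*w_h)(x)|\le C[\eta]_{k+1}$. Hence
$\Omega(2b\theta)\le2\eps+C[\eta]_{k+1}$. Using (\ref{unsmooth}) with
$h=\delta/2$ and then (\ref{doubling}), we arrive at
\begin{equation}\label{return}
\delta\le2\,\Omega(\delta/2)\le C(4bQ)^k\,\Omega(2b\theta)
\lesssim Q^k\big(\eps+[\eta]_{k+1}\big).
\end{equation}

\medskip\noindent{\it Step 5.}
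Fix $M=C\log^K(1/\eps)\ge2$ that serves as the implied factor in (\ref{linear}),
(\ref{recursion}) and (\ref{return}). It depends on neither $Q$ nor $h$. Choose
\[
Q:=4M^{k+2},\qquad h:=\frac1{12M^3Q^k}.
\]
By (\ref{holder}), the requirement $Q\delta\le1/2$ is met for small $\eps$. Since
$M/Q\le1/2$ and $[\eta]_0\le\delta$, applying (\ref{recursion}) $k+1$ times gives
\[
[\eta]_{k+1}\le2M(\eps+I)+(M/Q)^{k+1}\delta.
\]
We insert this into (\ref{return}) and then use (\ref{linear}):
\[
\delta\le3M^2Q^k(\eps+I)+\frac{\delta}{4}
\le3M^2Q^k(1+Mh^{-k})\,\eps+\frac{\delta}{2}.
\]
Both $Q$ and $1/h$ are constant multiples of fixed powers of $M$. Therefore
$\delta\lesssim\eps$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Condition (\ref{zero}) is unaffected by the normalization $\mu_1=1$, and
$\tau\ne0$ because $\sum\ell_j=1$. Fix a smooth function $\chi$ with values in
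$[0,1]$ that is supported in $[-3,-1]$ and equals one on $[-5/2,-3/2]$. For large
$L$ put $\delta:=\e^{-4L}$ and $F:=G+\eta$, where $\eta=0$ on $(-\infty,0]$ and
\[
\eta(x):=\delta\,\chi\Big(\frac{\log x}{L}\Big)\cos(\tau\log x),\qquad x>0.
\]
The function $\eta$ is supported in $[\e^{-3L},\e^{-L}]$, and
$|\eta'|\le C\e^{-L}$. Thus $F$ is a distribution function with density at most
$2$, and $F=G$ on $[1,\infty)$.

Each $\nu_j$ has a density bounded by $2/\mu_n$, so
$\|\eta_j*\nu_j\|\le C\int|\eta|\le C\delta\e^{-L}$. The complex conjugate of
(\ref{zero}) allows us to write
\[
\sum_j\ell_j\eta_j(x)=\delta\,{\rm Re}\sum_j\ell_j
\Big(\frac{x}{\mu_j}\Big)^{\ii\tau}
\Big\{\chi\Big(\frac{\log x+\omega_j}{L}\Big)-\chi\Big(\frac{\log x}{L}\Big)\Big\},
\]
which is at most $C\delta/L$ in absolute value. By (\ref{basic}),
$\Delta(F)\le C\delta/L$. The function $x\log(1/x)$ increases near zero, so
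$\Delta(F)\log(1/\Delta(F))\le C\delta$. Also $\Delta(F)>0$ by
Corollary~\ref{cor:exact}.

We claim that $d(F)\ge\delta/4$ for large $L$. Suppose that
$\|F-G_m\|<\delta/4$. Evaluating at $x=1$, we find $m>0$ and
$|1/m-1|\le C\delta$. Hence $|G_m-G|\le C\delta\e^{-L}$ on $[0,\e^{-L}]$. But
$|\eta|$ takes the value $\delta$ in this interval, a contradiction. The
inequality of the theorem follows.

It remains to find coefficients satisfying (\ref{zero}). For $n\ge3$ and $q>1$,
take, without normalization,
\[
\mu_1=q^3,\qquad\mu_2=q,\qquad\mu_3=1,\qquad\mu_j=q^{7-2j}\quad(4\le j\le n),
\]
and let $\tau:=\pi/\log q$. Then $\mu_j^{\ii\tau}=-1$ for $j\ne3$, so the sum in
(\ref{zero}) equals $2\ell_3-1$. The weight
$\ell_3=\prod_{j\ne3}(1-\mu_j)^{-1}$ is positive and continuous in $q$. It tends
to infinity as $q\downarrow1$ and to zero as $q\to\infty$, so it equals $1/2$ for
some $q$. For $n=3$ the equation is $(q^3-1)(q-1)=2$, which is satisfied by
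$q=(1+\sqrt5)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
If $F=G_m$, both sides of (\ref{commute}) are distributed as $mZ_0T$. Conversely,
suppose that $\Delta^*(F)=0$ and $\Prob(X>0)>0$. For every large $R$ there is
$a_R>0$ with $\E[\xi_R(a_RX)]=\kappa$, and Lemma~\ref{lem:upper} gives
$\E[\exp\xi_R(a_RX)]\le2$. In particular, the variables $\xi_R(a_RX)$ are
uniformly integrable. If $a_R$ tended to zero, these variables would tend to zero
almost surely, and their means could not stay equal to $\kappa$. Hence
$a_R\ge a>0$ along a sequence $R\to\infty$, and Fatou's lemma gives
$\E[\e^{aX}]\le2$.

Thus all moments $m_r=\E[X^r]$ are finite. For $r\ge2$, relation (\ref{commute})
gives
\[
m_r\Big(\E[T^r]-r!\sum_j\mu_j^r\Big)
=r!\,\E\Big[S^r-\sum_j(\mu_jX_j)^r\Big].
\]
The factor multiplying $m_r$ equals $\E[T^r-\sum_j(\mu_jZ_j)^r]>0$, and the
right-hand side involves only $m_1,\ldots,m_{r-1}$. So $m_1$ determines all the
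moments. They coincide with those of the solution $m_1Z_0$, whose law is
determined by its moments.
\end{proof}

\section{Concluding Remarks}\label{sec:remarks}

The characterization in \cite{Y20} says that, for sufficiently regular $F$, the
quantities $\Delta(F)$ and $d(F)$ vanish together. We have shown that for
distinct positive coefficients, and every $F$ on $[0,\infty)$ with
$0<\Delta(F)\le1/2$,
\[
A^{-1}\Delta(F)\le d(F)\le C\Delta(F)\log^K\frac1{\Delta(F)}.
\]

This has a consequence for goodness-of-fit testing. Let $F_N$ be the empirical
distribution function of a sample of size $N$ from $F$. The statistic
$\Delta(F_N)$ is scale invariant, so it requires no estimate of the rate. Fix
$\alpha\in(0,1)$ and put $t_N:=\sqrt{\log(2/\alpha)/(2N)}$. The
Dvoretzky--Kiefer--Wolfowitz inequality, in the form of \cite{M90}, states that
$\Prob(\|F_N-F\|>t_N)\le\alpha$. By (\ref{lip}), the test that rejects
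exponentiality when $\Delta(F_N)>At_N$ has level at most $\alpha$, and it has
power at least $1-\alpha$ whenever $\Delta(F)>2At_N$. By Theorem~\ref{thm:main},
for large $N$ this covers every $F$ on $[0,\infty)$ with
$d(F)\ge C_\alpha N^{-1/2}\log^KN$, where $C_\alpha$ depends on $\alpha$ and the
coefficients.

We have not determined the smallest admissible $K$, nor the coefficients for
which the bound is linear. Theorem~\ref{thm:log} shows only that $K\ge1$ is
necessary under (\ref{zero}). For tied coefficients we have proved the exact
characterization but no rate. Real-valued variables and coefficients of both
signs, as in \cite{RR25}, are not covered, since Lemma~\ref{lem:upper} relies on
the non-negativity of all summands.

\end{document}
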